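# ONE SUBSPACE CAN PREVENT DIMENSION REDUCTION: $\ell_p$ INSTANCE OPTIMALITY BELOW $p=2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform $\ell_2$ instance optimality is incompatible with strong dimension reduction when the sign-symmetric signal model contains an orthonormal basis. For sparse vectors, the usual remedy is an $\ell_p$ norm with $p<2$. We show that for general unions of subspaces this remedy fails even on a single subspace of small dimension. For every $1\le p<2$ and $\varepsilon>0$ and all large $d$, some subspace of $\mathbf R^d$ of dimension at most $d^\varepsilon$ requires $d/C^{2+o(1)}$ linear measurements for instance optimality with constant $C$, whatever the decoder. For $p>1$ this matches what a Gaussian matrix achieves. In terms of the dimension $k$ of the subspace, $k^{\Omega(\log k)}$ measurements can be necessary, whereas $k$ suffice for $p=2$ and polynomially many suffice for every even $p$. The subspaces are explicit spans of Walsh functions.

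***Index Terms***— Instance optimality, null space property, union of subspaces, $\ell_p$ approximation, lower bounds

## 1. INTRODUCTION

Let $\Sigma\subset\mathbf R^d$ be a finite union of subspaces (UoS) and let $\mathbf M$ be an $m\times d$ matrix. A decoder $\Delta:\mathbf R^m\to\mathbf R^d$ is *$X$-$Y$ instance optimal* with constant $C$ if

$$\|\Delta(\mathbf Mx)-x\|_X\le C\operatorname{dist}(x,\Sigma)_Y,\qquad\forall x\in\mathbf R^d. \tag{1}$$

Peleg, Gribonval and Davies [1], extending Cohen, Dahmen and DeVore [2], tied this guarantee to the null space property (NSP)

$$\|h\|_X\le C'\operatorname{dist}(h,\Sigma+\Sigma)_Y,\qquad\forall h\in\operatorname{Ker}\mathbf M. \tag{2}$$

Eq. (1) implies Eq. (2) with $C'=C$, and Eq. (2) yields a decoder satisfying Eq. (1) with $C=2C'$.

For $X=Y=\ell_2$, they showed that $m\ge d/C^2$ once $\Sigma+\Sigma$ contains an orthonormal basis. Bourrier *et al.* [3] carried this over to arbitrary models. The obstruction needs a model that spreads over the ambient space. For one subspace of dimension $k$, the orthogonal projection achieves $C=1$ with $k$ measurements.

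This led the authors of [1] to ask which norms permit dimension reduction for an arbitrary UoS. They expected that the $\ell_p$ norms with $p<2$, which work for sparse vectors, would not carry over, but they did not quantify the failure. The basic test case is a single known subspace, where there is no support to identify.

Two lines of work bear on that case. The first concerns *linear* decoders, for which the question is the quantitative uniform approximation property of $L_p$. Figiel, Johnson and Schechtman [4] obtained an exponential lower bound for $p=1$, and Bourgain [5] excluded polynomial bounds for $1<p<\infty$, $p\ne2$. Such bounds do not transfer to nonlinear decoders, which need only polynomially many measurements when $p$ is even (Proposition 2). For nonlinear decoders, DeVore, Petrova and Wojtaszczyk [6] describe the best constant for given measurements through the angle between the subspace and the null space.

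The second line concerns matrix rigidity. Building on Alman and Williams [7], Malykhin [8] showed that for $p<2$ the first $d$ Walsh functions are within $d^{-\gamma}$, in $L_p$, of a subspace of dimension $d^{1-\gamma}$, for some $\gamma=\gamma(p)>0$. Combined with the trace argument of [2], this gives a subspace of dimension $k$ that needs about $k^{1/(1-\gamma)}$ measurements. It is the closest earlier result we know. We know of no previous superpolynomial bound for unrestricted decoders with $1<p<2$.

Here we show that the exponent $1-\gamma$ can be replaced by any $\varepsilon>0$. Section 2 gives the construction and the lower bound. Section 3 derives its consequences for $X=Y=\ell_p$ and for more general norms. Section 4 shows that the bound is essentially tight and that the restriction $p<2$ is sharp.

Throughout, $\log$ has base 2, and norms are normalized by the number of coordinates:

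$$\|x\|_p=\Big(\frac1d\sum_i|x_i|^p\Big)^{1/p}.$$

Thus $\|x\|_p$ increases with $p$. The normalization has no effect on Eq. (1) when $X=Y$. For $1\le p<2$ we write

$$\delta=\frac1p-\frac12\in\Big(0,\frac12\Big].$$

## 2. A SUBSPACE THAT PREVENTS DIMENSION REDUCTION

Fix integers $1\le r\le n\le t$. Index the coordinates by the matrices $U\in\mathbf F_2^{t\times n}$, so that $d=2^{tn}$. The Walsh functions

$$w_V(U)=(-1)^{\operatorname{tr}(VU)},\qquad V\in\mathbf F_2^{n\times t},$$

form an orthonormal basis. Our model is the subspace

$$\Sigma_{t,n,r}=\operatorname{Span}\{w_V:\ \operatorname{rank}V\le r\}. \tag{3}$$

Each such $V$ is the product of an $n\times r$ matrix and an $r\times t$ matrix, so

$$\dim\Sigma_{t,n,r}\le2^{r(t+n)}\le d^{\,2r/n}. \tag{4}$$

The lower bound holds even if the error is measured in the weaker norm $X=\ell_1$.

**Theorem 1.** *Let $1\le p<2$, $r\ge3/\delta$ and $1\le C\le2^{\delta r^2/2}/16$. Suppose that the $m\times d$ matrix $\mathbf M$ satisfies*

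$$\|h\|_1\le C\operatorname{dist}(h,\Sigma_{t,n,r})_p,\qquad\forall h\in\operatorname{Ker}\mathbf M. \tag{5}$$

*Then*

$$m\ge\frac{d}{2^n(16C)^2}. \tag{6}$$

*In particular, Eq. (6) holds if $\mathbf M$ admits an $\ell_1$-$\ell_p$ or an $\ell_p$-$\ell_p$ instance optimal decoder with constant $C$.*

The proof uses a signal on square matrices whose Walsh spectrum is spread evenly over the group $\mathrm{GL}_n$ of invertible matrices over $\mathbf F_2$:

$$g=(-1)^n\,2^{-n(n-1)/2}\sum_{V\in\mathrm{GL}_n}w_V. \tag{7}$$

For $r<n$ this signal is orthogonal to $\Sigma_{n,n,r}$. It is nevertheless very close to that subspace in every $\ell_p$ norm with $p<2$, and the error does not depend on $n$.

**Lemma 1.** *We have $\|g\|_1\ge1/4$. If $1\le p<2$ and $3/\delta\le r\le n$, then some $f\in\Sigma_{n,n,r}$ satisfies*

$$\|g-f\|_p\le2\cdot2^{-\delta r^2/2}. \tag{8}$$

*Proof.* Let ${a\brack b}$ be the number of $b$-dimensional subspaces of $\mathbf F_2^a$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$,

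$${a\brack b}=\prod_{i=1}^b\frac{2^{a-b+i}-1}{2^i-1}\le4\cdot2^{b(a-b)}. \tag{9}$$

We also use the following case of the Gaussian binomial theorem:

$$\sum_{i=0}^a(-1)^i2^{i(i-1)/2}{a\brack i}=\prod_{i=0}^{a-1}(1-2^i)=\begin{cases}1,&a=0,\\0,&a\ge1.\end{cases} \tag{10}$$

For $U\in\mathbf F_2^{n\times n}$, let $N_s(U)$ be the number of $s$-dimensional subspaces of $\operatorname{Ker}U$.

First, we expand $g$ in the functions $N_s$. Let $W\subseteq\mathbf F_2^n$ be a subspace of dimension $s$, and let the columns of $B$ be a basis of $W$. The matrices with image in $W$ are the products $BQ$ with $Q\in\mathbf F_2^{s\times n}$. Since $\operatorname{tr}(BQU)=\operatorname{tr}(QUB)$, summing over $Q$ gives

$$\sum_{V:\ \operatorname{Im}V\subseteq W}w_V(U)=2^{ns}\,\mathbf 1[W\subseteq\operatorname{Ker}U]. \tag{11}$$

In particular $N_s\in\Sigma_{n,n,r}$ for $s\le r$.

Eq. (10), applied in the quotient $\mathbf F_2^n/\operatorname{Im}V$, reads

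$$\mathbf 1[V\in\mathrm{GL}_n]=\sum_{s=0}^n(-1)^{n-s}\,2^{(n-s)(n-s-1)/2}\sum_{\dim W=s}\mathbf 1[\operatorname{Im}V\subseteq W].$$

Multiply by $w_V$, sum over $V$ and apply Eq. (11). Because

$$\frac{(n-s)(n-s-1)}2+ns=\frac{n(n-1)}2+\frac{s(s+1)}2,$$

we obtain

$$g=\sum_{s=0}^n(-1)^s\,2^{s(s+1)/2}N_s. \tag{12}$$

If $U$ is invertible, only the term $s=0$ is nonzero, so $g(U)=1$. More than a quarter of all square matrices are invertible, which proves $\|g\|_1\ge1/4$.

Next, we bound $\|N_s\|_p$. Let $U$ be uniformly distributed. A fixed $j$-dimensional subspace lies in $\operatorname{Ker}U$ with probability $2^{-nj}$, so Eq. (9) gives

$$\Pr[\dim\operatorname{Ker}U=j]\le{n\brack j}2^{-nj}\le4\cdot2^{-j^2}.$$

It follows that

$$\begin{aligned}\|N_s\|_p^p\le\mathbf E\,N_s^2&\le\sum_{j\ge s}4\cdot2^{-j^2}\cdot16\cdot2^{2s(j-s)}\\&=64\cdot2^{-s^2}\sum_{j\ge s}2^{-(j-s)^2}\le128\cdot2^{-s^2},\end{aligned}\tag{13}$$

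where the first inequality holds because $N_s$ takes nonnegative integer values and $p\le2$, and the second uses Eq. (9) again.

Finally, let $f\in\Sigma_{n,n,r}$ be the sum of the terms with $s\le r$ in Eq. (12). By Eq. (13),

$$\|g-f\|_p\le128\sum_{s>r}2^{s(s+1)/2-s^2/p}=128\sum_{s>r}2^{s/2-\delta s^2}.$$

For $s>r\ge3/\delta$ we have $\delta s^2/2\ge3s/2$, so the last exponent is at most $-s-\delta r^2/2$. Hence $\|g-f\|_p\le128\cdot2^{-r}\,2^{-\delta r^2/2}$. Since $r\ge6$, Eq. (8) follows. □

The Fourier transform in Eq. (12) is classical: it is one of the eigenvalue formulas for Delsarte's bilinear forms scheme [9]. What we need is the rapid convergence of this series below $p=2$. The coefficients grow like $2^{s^2/2}$ and the norms of the $N_s$ decay like $2^{-s^2/p}$, and these two rates balance exactly at $p=2$.

We now spread copies of $g$ over the larger space and apply a trace argument, as in [1, 2].

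*Proof of Theorem 1.* Draw $L\in\mathbf F_2^{n\times t}$ uniformly among the matrices of rank $n$. Independently, draw $Z\in\mathbf F_2^{n\times n}$ uniformly. With $f$ as in Lemma 1, define two signals in $\mathbf R^d$ by

$$g_{L,Z}(U)=g(LU+Z),\qquad f_{L,Z}(U)=f(LU+Z).$$

For $V\in\mathbf F_2^{n\times n}$ we have

$$w_V(LU+Z)=w_V(Z)\,w_{VL}(U),\qquad\operatorname{rank}VL=\operatorname{rank}V. \tag{14}$$

Therefore $f_{L,Z}\in\Sigma_{t,n,r}$. The map $U\mapsto LU+Z$ sends the uniform distribution to the uniform distribution. Lemma 1 and the assumption on $C$ thus give, for all $L$ and $Z$,

$$\|g_{L,Z}\|_1\ge\frac14,\qquad\|g_{L,Z}-f_{L,Z}\|_p\le\frac1{8C}. \tag{15}$$

Let $\mathbf P$ be the orthogonal projection onto the row space of $\mathbf M$. By Eqs. (7) and (14), and the orthonormality of the functions $Z\mapsto w_V(Z)$,

$$\mathbf E_Z\|\mathbf Pg_{L,Z}\|_2^2=2^{-n(n-1)}\sum_{V\in\mathrm{GL}_n}\|\mathbf Pw_{VL}\|_2^2.$$

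For fixed invertible $V$, the matrix $VL$ is uniform among the $n\times t$ matrices of rank $n$. Their number is

$$d\prod_{i=0}^{n-1}(1-2^{i-t})\ge d\prod_{i=0}^{n-1}(1-2^{i-n})=d\,|\mathrm{GL}_n|\,2^{-n^2}.$$

The sum of $\|\mathbf Pw\|_2^2$ over the whole Walsh basis is $\operatorname{tr}\mathbf P\le m$. Consequently

$$\mathbf E_{L,Z}\|\mathbf Pg_{L,Z}\|_2^2\le2^{-n(n-1)}\,|\mathrm{GL}_n|\,\frac{m}{d\,|\mathrm{GL}_n|\,2^{-n^2}}=\frac{2^nm}d. \tag{16}$$

Put $\eta=\sqrt{2^nm/d}$ and fix $L,Z$ with $\|\mathbf Pg_{L,Z}\|_2\le\eta$. The $\ell_1$ and $\ell_p$ norms of $\mathbf Pg_{L,Z}$ are then also at most $\eta$. The vector $h=g_{L,Z}-\mathbf Pg_{L,Z}$ lies in $\operatorname{Ker}\mathbf M$, so Eqs. (5) and (15) give

$$\frac14-\eta\le\|h\|_1\le C\|h-f_{L,Z}\|_p\le\frac18+C\eta.$$

Thus $\eta\ge1/(8(C+1))\ge1/(16C)$, which is Eq. (6). □

Theorem 1 also covers deterministic schemes that choose each measurement after seeing the previous ones. Let $\mathbf M$ collect the measurements made on the zero signal. Every $h\in\operatorname{Ker}\mathbf M$ produces the same answers and is decoded as zero, so Eq. (5) holds for this $\mathbf M$.

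The example is also a cosparse model with a sparse analysis operator. Let $r<n$. For $U\in\mathbf F_2^{t\times n}$ and full-rank $A\in\mathbf F_2^{t\times(r+1)}$, $B\in\mathbf F_2^{(r+1)\times n}$, set

$$(\mathbf\Omega x)_{U,A,B}=\sum_{Q\in\mathbf F_2^{(r+1)\times(r+1)}}(-1)^{\operatorname{tr}Q}\,x(U+AQB).$$

For fixed $A,B$, this finite difference multiplies $w_V$ by $2^{(r+1)^2}$ if $BVA=I$, and annihilates it otherwise. Some pair $A,B$ satisfies $BVA=I$ exactly when $\operatorname{rank}V>r$. Hence $\operatorname{Ker}\mathbf\Omega=\Sigma_{t,n,r}$, and the number of nonzero entries in a row of $\mathbf\Omega$ does not depend on $d$. Every cosparse model built on $\mathbf\Omega$ contains this kernel and inherits Eq. (6).

## 3. THE CASE $X=Y=\ell_p$

Let $m_p(d,k,C)$ be the least $m$ such that every subspace of $\mathbf R^d$ of dimension at most $k$ admits an $m$-row matrix and an $\ell_p$-$\ell_p$ instance optimal decoder with constant $C$. Both may depend on the subspace.

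This quantity is nondecreasing in $d$. Indeed, a subspace can be padded with zero coordinates, and a scheme for the padded subspace can be restricted to the original coordinates.

Given $1\le p<2$ and $C\ge1$, set

$$r=\Big\lceil\frac3\delta\sqrt{\log2C}\Big\rceil\le\frac4\delta\sqrt{\log2C}. \tag{17}$$

Then $r\ge3/\delta$ and $\delta r^2/2\ge9\log2C\ge\log16C$. Theorem 1 therefore applies for all $t\ge n\ge r$. Keeping $n$ fixed and letting $t$ grow gives a bound linear in the ambient dimension.

**Corollary 1.** *Let $1\le p<2$, $0<\varepsilon<1$, $C\ge1$ and $n=\lceil2r/\varepsilon\rceil$. For every $d\ge2^{n^2}$,*

$$m_p(d,d^\varepsilon,C)\ge\frac d{4^n(16C)^2}. \tag{18}$$

*Proof.* Take $t=\lfloor(\log d)/n\rfloor\ge n$, so that $2^{-n}d\le2^{tn}\le d$. By Eq. (4), $\dim\Sigma_{t,n,r}\le d^\varepsilon$. Apply Theorem 1 in dimension $2^{tn}$ and use monotonicity in $d$. □

Taking $t=n$ instead gives a superpolynomial bound in the dimension of the model.

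**Corollary 2.** *Let $1\le p<2$ and $2\le2C\le k^{\delta^2/64}$. For all sufficiently large $d$,*

$$\log m_p(d,k,C)\ge\frac{\delta^2}{512}\cdot\frac{(\log k)^2}{\log2C}. \tag{19}$$

*Proof.* By Eq. (17), $4r^2\le\log k$. Hence $n=\lfloor(\log k)/(2r)\rfloor$ satisfies $n\ge2r\ge12$ and $n\ge(\log k)/(4r)$. By Eq. (4), $\dim\Sigma_{n,n,r}\le k$. Moreover $2\log16C\le\delta r^2\le n^2/8$. For $d\ge2^{n^2}$, Theorem 1 now gives

$$\log m_p(d,k,C)\ge n^2-n-\frac{n^2}8\ge\frac{n^2}2\ge\frac{(\log k)^2}{32r^2}.$$

Inserting Eq. (17) completes the proof. □

A fixed constant $C$ thus requires $k^{\Omega(\log k)}$ measurements. Conversely, for fixed $a\ge1$ and large $k$, a budget of $k^a$ measurements cannot guarantee even the polynomially large constant $C=\frac12k^{\delta^2/(1024a)}$. The range of interest here is $1<p<2$, and we do not claim that Eq. (19) is the best available bound at $p=1$.

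The requirement that one matrix serve all signals is essential. For a fixed signal, a number of random coordinate samples nearly linear in $k$ gives a near-best $\ell_p$ fit with good probability [10].

The obstruction extends well beyond $\ell_p$. Recall that a Banach space has *type $p$* if $\mathbf E\|\sum_i\pm x_i\|\le K(\sum_i\|x_i\|^p)^{1/p}$ for some constant $K$ and all finite families $(x_i)$, the signs being independent and uniform.

**Corollary 3.** *Let $X$ be an infinite-dimensional Banach space that fails to have type $q$ for some $q<2$, and let $C\ge1$. There is $c>0$ such that, for all large $k$, some subspace of $X$ of dimension at most $k$ requires at least $k^{c\log k}$ linear measurements for $X$-$X$ instance optimality with constant $C$.*

*Proof.* Let $p<2$ be the supremum of the types of $X$. By the Maurey–Pisier theorem [11], for every $d$ there is a linear map $T:\mathbf R^d\to X$ with $\|x\|_p\le\|Tx\|_X\le2\|x\|_p$. Let $\Sigma$ be the subspace used in the proof of Corollary 2 for the constant $2C$. If $\mathbf M$ is instance optimal for $T\Sigma$ with constant $C$, then $\mathbf MT$ satisfies Eq. (5) with constant $2C$. The same proof then applies. □

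## 4. MATCHING UPPER BOUNDS AND THE THRESHOLD $p=2$

Two questions remain: whether Eq. (18) has the right order, and whether the assumption $p<2$ is needed. Standard tools answer both.

For the first we use Gordon's theorem [12], in the form of [13, Theorem 9.21]. Write $|\cdot|$ for the unnormalized Euclidean norm. For a subset $T$ of the unit sphere, let $\omega(T)=\mathbf E\sup_{h\in T}\xi^Th$, where $\xi$ is a standard Gaussian vector. If $\mathbf M$ has independent standard Gaussian entries, then for $u>0$

$$\Pr\Big[\inf_{h\in T}|\mathbf Mh|\le\sqrt{m-1}-\omega(T)-u\Big]\le e^{-u^2/2}. \tag{20}$$

**Proposition 1.** *Let $1<p<2$, $p'=p/(p-1)$ and $C\ge1$. Let $\Sigma$ be a union of $N$ subspaces of dimension at most $k$. Then $\ell_p$-$\ell_p$ instance optimality with constant $C$ is achievable whenever*

$$m\ge4+6k+12\ln N+\frac{12p'd}{C^2}. \tag{21}$$

*Proof.* Let $E$ be the sum of two of the subspaces, and let $\mathbf\Pi$ be the orthogonal projection onto $E$. Set

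$$T_E=\{h:\ |h|=1,\ \operatorname{dist}(h,E)_p\le2\|h\|_2/C\}.$$

We may ignore $E$ if $T_E$ is empty. Each $h\in T_E$ can be written as $h=\mathbf\Pi h+(\mathbf I-\mathbf\Pi)e$ with $\|e\|_p\le2/(C\sqrt d)$. Hölder's inequality gives

$$\xi^Th\le|\mathbf\Pi\xi|+d\,\|(\mathbf I-\mathbf\Pi)\xi\|_{p'}\|e\|_p.$$

The coordinates of $(\mathbf I-\mathbf\Pi)\xi$ are centered Gaussians of variance at most one, so $\mathbf E\|(\mathbf I-\mathbf\Pi)\xi\|_{p'}\le\sqrt{p'}$. Hence

$$\omega(T_E)\le\sqrt{2k}+2\sqrt{p'd}/C.$$

Take $u=\sqrt{1+4\ln N}$. Eq. (21) ensures $\sqrt{m-1}\ge\omega(T_E)+u$, and $N^2e^{-u^2/2}<1$. By Eq. (20) and a union bound, the kernel of some $\mathbf M$ misses every $T_E$. On that kernel,

$$\|h\|_p\le\|h\|_2\le\frac C2\operatorname{dist}(h,\Sigma+\Sigma)_p.$$

This is Eq. (2) with $C'=C/2$. □

Corollary 1 and Proposition 1 together determine the worst-case compression rate.

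**Theorem 2.** *Let $1<p<2$ and $0<\varepsilon<1$. There is a constant $b=b(p,\varepsilon)$ such that, for every $C\ge1$ and all sufficiently large $d$,*

$$2^{-b\sqrt{\log2C}}\,\frac d{C^2}\ \le\ m_p(d,d^\varepsilon,C)\ \le\ 13p'\,\frac d{C^2}. \tag{22}$$

*Proof.* By Eq. (17), the integer $n$ in Eq. (18) is at most a constant times $\sqrt{\log2C}$, where the constant depends only on $p$ and $\varepsilon$. This gives the lower bound. The upper bound is Proposition 1 with $N=1$ and $k=d^\varepsilon=o(d)$. □

So the rate $1/C^2$, which in $\ell_2$ is forced by a model containing a whole orthonormal basis, is forced below $p=2$ by one subspace of dimension $d^\varepsilon$, up to a factor $C^{o(1)}$.

We turn to the threshold. For one subspace $\Sigma$ of dimension $k$ and any $p\ge2$, the orthogonal projection satisfies

$$\|x-\mathbf\Pi x\|_1\le\|x-\mathbf\Pi x\|_2\le\operatorname{dist}(x,\Sigma)_p.$$

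The $\ell_1$-$\ell_p$ guarantee of Theorem 1 therefore has an exact threshold. It costs at most $k$ measurements for every $p\ge2$, and it can cost $k^{\Omega(\log k)}$ for every $p<2$.

The $\ell_p$-$\ell_p$ guarantee also has polynomial cost at every even exponent, by an elementary argument with norming functionals.

**Proposition 2.** *Let $p$ be an even integer and let $\Sigma$ be a union of $N$ subspaces of dimension at most $k$. Then $\ell_p$-$\ell_p$ instance optimality with constant 4 is achievable with $m\le N^2(2k)^{p-1}$.*

*Proof.* For each sum $E$ of two of the subspaces, choose a basis. Take as rows of $\mathbf M$ all entrywise products of $p-1$ vectors from that basis, with repetitions allowed. The entrywise power $z^{p-1}$ of any $z\in\Sigma+\Sigma$ then lies in the row space. For $h\in\operatorname{Ker}\mathbf M$,

$$\|z\|_p^p=\frac1d\sum_iz_i^{p-1}(z_i-h_i)\le\|z\|_p^{p-1}\|z-h\|_p.$$

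Hence $\|h\|_p\le\|z\|_p+\|h-z\|_p\le2\|h-z\|_p$, which is Eq. (2) with $C'=2$. □

## 5. CONCLUSIONS

The $\ell_p$ norms with $p<2$ do not support uniform compressed sensing for arbitrary unions of subspaces, and the failure needs neither a large union nor a model that spans the space. One explicit subspace of dimension $d^\varepsilon$ forces a number of measurements proportional to $d$. For $1<p<2$ the proportion is $C^{-2+o(1)}$, so in the worst case a matrix designed for the model does essentially no better than a Gaussian one. More generally, a Banach space can allow polynomially many measurements for all its subspaces only if it has type $q$ for every $q<2$.

Two problems are left open. We have not shown that $k^{\Theta(\log k)}$ is the true worst-case growth for $1<p<2$ when $d$ is unrestricted. We also do not know whether polynomially many measurements suffice for $\ell_p$-$\ell_p$ instance optimality when $2<p<\infty$ is not an even integer.
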